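# Smallest Probability Tables for Causal Queries in Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the probability tables must be that an algorithm reads from an observed distribution to answer a causal query. The question arises in the programs that bound queries in quasi-Markovian Structural Causal Models, whose objective function is built from an oracle for observed probabilities. It arises equally for every identifiable effect. We answer it exactly, for all acyclic models, through a graph parameter $w$ that we call table width. Quadratically many tables with $w$ free variables always suffice, and no formula valid for all cardinalities can use only smaller tables. The lower bound extends to adaptive randomized algorithms. For a single intervention in a Markovian model, $w$ can be computed in polynomial time and is within one of a maximum of minima of front-door and back-door cuts. In quasi-Markovian models its computation is NP-hard.

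## 1 Introduction

A causal query on a Structural Causal Model (SCM) is answered by combining probabilities of observed variables. An identifiable query is given by a formula. Other queries can be bounded by optimization; in quasi-Markovian SCMs the program is multilinear, and it is linear when one confounded component is intervened upon (Shridharan and Iyengar, 2023; see also Bellot, 2026).

Arroyo et al. (2025) build the objective function of this linear program from an oracle that returns conditional distributions of observed variables. Their expressions can be exponentially shorter than those of variable elimination, because the oracle performs some summations for free. They leave open a graphical characterization of the complexity of their algorithm.

This suggests a question about all algorithms at once: *how small can the tables requested from the oracle be?* We measure a table by its number of free variables, so a table of dimension $k$ over variables with $d$ values has $d^k$ entries.

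Earlier work studies particular formulas or families of formulas. Van der Zander et al. (2019) find minimum adjustment sets. Tikka and Karvanen (2017) and Lodato et al. (2026) simplify a given estimand, and Dechter et al. (2025) bound the cost of evaluating one. Closest to our work, Lee and Bareinboim (2020) give a sufficient condition for identification from a prescribed collection of marginals. We know of no earlier lower bound on table dimension that covers all formulas.

We define the table width of a query and give a formula that attains it (Section 3). We then prove that it cannot be improved (Section 4). Finally, we study its computation and bound the number of single probability values that a query requires (Section 5).

Several ingredients are borrowed. Our formula uses the two operations of Tian (2002), and its factors resemble the embedding factors of Lee and Bareinboim (2020). Variables held at arbitrary values are the trapdoor variables of Helske et al. (2021). Lemma 2 adapts an uncrossing argument from graph clustering (Lokshtanov and Marx, 2013). The lower bound builds on hedges and parity models (Shpitser and Pearl, 2006), and on the use of one coordinate per obstruction (Lee et al., 2019; Kivva et al., 2022).

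## 2 Background

An SCM has an acyclic graph $\mathcal G$ over $n$ categorical endogenous variables $\mathbf V$ and independent exogenous roots $\mathbf U$. Each $V\in\mathbf V$ has a mechanism $f_V$ and at least one exogenous parent. The model is *quasi-Markovian* if each $V$ has exactly one exogenous parent, and *Markovian* if, in addition, no exogenous variable has two children. We assume the input distribution $\Pr(\mathbf V)$ is strictly positive and is generated by an SCM with graph $\mathcal G$.

We write $\mathrm{Pa}(V)$ for the *endogenous* parents of $V$. The *family* $\mathrm{Fa}(V)$ consists of $V$ and all its parents, exogenous ones included. Both notations extend to sets by union.

Take $\mathbf H\subseteq\mathbf V$. A *sink* of $\mathbf H$ is an element with no child in $\mathbf H$. The *c-components* of $\mathbf H$ are its connected components when variables that share an exogenous parent are joined. With $[\![\cdot]\!]$ for the Iverson bracket, let
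$$Q[\mathbf H]=\sum_{\mathbf u}\Pr(\mathbf u)\prod_{V\in\mathbf H}[\![f_V(\mathrm{pa}(V),\mathbf u)=v]\!].$$
This is a positive function of $\mathbf H\cup\mathrm{Pa}(\mathbf H)$. It equals $\Pr(\mathbf H)$ when $\mathbf H$ is an initial segment of a topological order. If $Z$ is a sink of $\mathbf H$ and $\mathbf C$ is a union of c-components of $\mathbf H$, then (Tian, 2002)
$$Q[\mathbf H\setminus\{Z\}]=\sum_zQ[\mathbf H],\qquad Q[\mathbf H]=Q[\mathbf C]\,Q[\mathbf H\setminus\mathbf C].\tag{1}$$

Fix an intervention $\mathrm{do}(\mathbf X=\mathbf x)$, a target $\mathbf Y=\mathbf y$ disjoint from $\mathbf X$, and a set $\mathbf I$ with $\mathbf X\subseteq\mathbf I\subseteq\mathbf V$. Let $g$ assign to each $V\in\mathbf I\setminus\mathbf X$ a function $g_V$ of $\mathrm{Pa}(V)$. Denote by $\gamma(g)$ the probability of $\mathbf y$ under $\mathrm{do}(\mathbf x)$ when these functions replace the original mechanisms. Our task is to compute the function $\gamma$. Two cases matter most.

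- If $\mathbf I=\mathbf X$, then $\gamma$ is the number $\Pr(\mathbf y|\mathrm{do}(\mathbf x))$.
- If the model is quasi-Markovian and $\mathbf I$ is the union of the intervened c-components, then the values $\gamma(g)$ are the coefficients of the objective function of the bounding program.

Let $\mathbf A$ consist of $\mathbf Y$ and the endogenous variables with a directed path to $\mathbf Y$ that contains no variable of $\mathbf X$. Let $\mathbf D=\mathbf A\setminus\mathbf I$. Then, with $\mathbf X=\mathbf x$ and $\mathbf Y=\mathbf y$,
$$\gamma(g)=\sum_{\mathbf A\setminus\mathbf Y}Q[\mathbf D]\prod_{V\in\mathbf A\cap\mathbf I}[\![g_V(\mathrm{pa}(V))=v]\!].\tag{2}$$

A *call* to the oracle names disjoint sets $\mathbf S,\mathbf R\subseteq\mathbf V$ and a value $\mathbf r$. It returns the table $\Pr(\mathbf S,\mathbf R=\mathbf r)$, and its *dimension* is $|\mathbf S|$. All other variables, including the exogenous ones, are *hidden* in the call. A conditional table with $k$ free variables is a ratio of two calls of dimension at most $k$.

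## 3 Exploiting Small Tables

We begin with an example in which different parts of the graph need different treatment.

**Example 1.** Take the Markovian model with edges $E\to X\to M\to Y$ and, for $i=1,\dots,p$, edges $X\leftarrow Z_i\to Y$ and $E\leftarrow C_i\to M$. The treewidth exceeds $p$. Every back-door set contains all the $Z_i$, so the first table requested by the algorithm of Arroyo et al. has dimension at least $p$. Yet, for any fixed value $\mathbf c$ of the $C_i$,
$$\Pr(y|\mathrm{do}(x))=\sum_m\Big(\sum_e\Pr(m|x,e)\Pr(e)\Big)\Big(\sum_{x'}\Pr(y|m,x',\mathbf c)\Pr(x'|\mathbf c)\Big).$$
Every table here has dimension at most two. $\square$

Call the c-components of $\mathbf D$ *blocks*, and call a union of blocks a *cluster*. The *boundary* of a cluster $\mathbf K$ is
$$\partial\mathbf K=(\mathbf A\setminus\mathbf Y)\cap\mathrm{Fa}(\mathbf K)\cap\mathrm{Fa}(\mathbf A\setminus\mathbf K).$$
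Let $T_{\mathbf K}$ be $Q[\mathbf K]$, evaluated at $\mathbf x,\mathbf y$ and summed over $\mathbf K\setminus(\partial\mathbf K\cup\mathbf Y)$. It is a function of $\partial\mathbf K$.

A *schedule* for $\mathbf K$ reduces $\mathbf V$ to $\mathbf K$ by steps of two kinds:

- **Sum:** remove a sink of the current set.
- **Divide:** remove a c-component of the current set.

Let $\mathbf F$ be the set of divided variables. A parent of $\mathbf K$ is never a sink, so
$$\mathrm{Pa}(\mathbf K)\subseteq\mathbf K\cup\mathbf F.\tag{3}$$
The *open* variables of the schedule are those in
$$\partial\mathbf K\ \cup\ \big(\mathrm{Pa}(\mathbf F)\setminus(\mathbf F\cup(\mathbf K\cap\mathbf Y))\big),$$
and its *cost* is their number. For a block $\mathbf B$, let $w(\mathbf B)$ be the least cost of a schedule for a cluster containing $\mathbf B$, or $\infty$ if there is none. The **table width** is
$$w=\max_{\mathbf B}w(\mathbf B),$$
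with $w=0$ if $\mathbf D$ is empty.

**Example 2.** In Example 1, reach the cluster $\{M,C_1,\dots,C_p\}$ by summing $Y$, dividing $X$ and the $Z_i$, and summing $E$. The open variables are $M$ and $E$. Reach $\{Y,Z_1,\dots,Z_p\}$ by dividing $M$ and the $C_i$, and summing $X$ and $E$. The open variables are $M$ and $X$. Hence $w\le2$. $\square$

**Example 3.** Suppose $\mathbf I$ is a union of c-components, as it is for the objective function. Divide $\mathbf I$ and sum the remaining variables outside $\mathbf D$. This gives $w\le|\mathbf I\cup\mathrm{Pa}(\mathbf I)|$, whatever the rest of the graph. $\square$

**Theorem 1.** *If $w$ is finite, then $\gamma$ is obtained by sums, products and ratios from at most $n^2$ calls of dimension at most $w$. The calls do not depend on the input distribution.*

Two lemmas are needed.

**Lemma 1.** *If $\mathbf K$ has a schedule of cost $k$, then $T_{\mathbf K}$ is obtained from $n$ calls of dimension at most $k$.*

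*Proof of Lemma 1.* Let $\mathbf S$ be the open set and let $\mathbf R=(\mathbf F\setminus\mathbf S)\cup(\mathbf K\cap\mathbf Y)$. Choose any $\mathbf r$ that agrees with $\mathbf x$ and $\mathbf y$. A hidden endogenous variable is neither in $\mathbf F$ nor a parent of $\mathbf F$. In particular, it leaves the current set only after all its children.

Order $\mathbf V$ topologically and write $\mathbf H_i=\mathbf H\cap\{V_1,\dots,V_i\}$. For a set $\mathbf H$ met in the schedule, let $q[\mathbf H_i]$ be $Q[\mathbf H_i]$, evaluated at $\mathbf r$ and summed over the hidden variables in $\mathbf H_i$. Every hidden variable in $\mathrm{Pa}(\mathbf H_i)$ lies in $\mathbf H_i$, so this is a function of $\mathbf S$. We maintain these functions for all $i$. For $\mathbf H=\mathbf V$ they are answers to $n$ calls.

If $Z$ is summed, then $Z\notin\mathbf R$. By (1), we sum $q[\mathbf H_i]$ over $Z$ when $Z\in\mathbf S\cap\mathbf H_i$, and otherwise leave it unchanged.

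If $\mathbf C$ is divided, then $Q[\mathbf C_i]$ involves no hidden variable. Hence $q[\mathbf H_i]=Q[\mathbf C_i]\,q[(\mathbf H\setminus\mathbf C)_i]$ at $\mathbf r$, and telescoping gives
$$q[(\mathbf H\setminus\mathbf C)_j]=\prod_{i\le j:\ V_i\in\mathbf H\setminus\mathbf C}\frac{q[\mathbf H_i]}{q[\mathbf H_{i-1}]}.$$

At the end we have $q[\mathbf K]$. By (3), the variables of $\mathbf X\cup\mathbf Y$ in $\mathrm{Fa}(\mathbf K)$ lie in $\mathbf R$. No other variable of $\mathrm{Fa}(\mathbf K)$ does, as $\partial\mathbf K\subseteq\mathbf S$. Summing over $(\mathbf K\cap\mathbf S)\setminus\partial\mathbf K$ yields $T_{\mathbf K}$. $\square$

The best clusters for different blocks may overlap. They can be separated at no extra cost.

**Lemma 2.** *If $w$ is finite, then $\mathbf D$ has a partition into clusters with schedules of cost at most $w$.*

*Proof of Lemma 2.* By definition, $\mathbf D$ is covered by such clusters. Suppose two of them, $\mathbf K_1$ and $\mathbf K_2$, intersect. Let their schedules have divided sets $\mathbf F_i$ and open sets $\mathbf S_i$. Extend both schedules by dividing the blocks in $\mathbf K_1\cap\mathbf K_2$. This gives schedules for $\mathbf K_1'=\mathbf K_1\setminus\mathbf K_2$ and $\mathbf K_2'=\mathbf K_2\setminus\mathbf K_1$, with divided sets $\mathbf F_i'$ and open sets $\mathbf S_i'$.

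Take $Z\in\mathbf S_1'\setminus\mathbf S_1$. We first show that $Z\in\partial\mathbf K_1'$. Otherwise $Z$ is a parent of $\mathbf F_1'$ outside $\mathbf F_1'\cup(\mathbf K_1'\cap\mathbf Y)$. As $Z\notin\mathbf S_1$, it is not a parent of $\mathbf F_1$, so it is a parent of $\mathbf K_1\cap\mathbf K_2$. By (3), $Z\in\mathbf K_1'\setminus\mathbf Y$, which puts $Z$ in $\partial\mathbf K_1'$ after all.

Since $Z\in\partial\mathbf K_1'\setminus\partial\mathbf K_1$, the set $\{V\in\mathbf A:Z\in\mathrm{Fa}(V)\}$ lies in $\mathbf K_1$ and meets both $\mathbf K_1'$ and $\mathbf K_1\cap\mathbf K_2$. Therefore $Z\in\partial\mathbf K_2$, while $Z\notin\partial\mathbf K_2'\cup\mathbf K_2'$. By (3), $Z\in\mathbf F_2'$. Thus $Z\in\mathbf S_2\setminus\mathbf S_2'$.

The same holds with the indices exchanged, so $|\mathbf S_1'|+|\mathbf S_2'|\le|\mathbf S_1|+|\mathbf S_2|\le 2w$. Replace one $\mathbf K_i$ by a $\mathbf K_i'$ of cost at most $w$. The clusters still cover $\mathbf D$ and their total size has decreased, so repetition ends in a partition. $\square$

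*Proof of Theorem 1.* Apply Lemma 1 to each of the at most $n$ clusters from Lemma 2. By (1), $Q[\mathbf D]$ is the product of the $Q[\mathbf K]$. The variables summed in $T_{\mathbf K}$ occur in no other factor of (2). Hence (2) can be evaluated from the tables $T_{\mathbf K}$. $\square$

## 4 Ruling Out Smaller Tables

We now show that no other use of the oracle does better.

**Theorem 2.** *Suppose $w\ge1$. There is $c>0$ such that the following holds for all large $d$. If every endogenous variable has $d$ values, then an algorithm that computes $\gamma$ using calls of dimension less than $w$ needs at least $d^c$ calls. The algorithm may be adaptive, may use unlimited computation, and may err with probability $1/3$.*

A formula has a fixed number of probability terms. So *every formula for $\gamma$ that is valid for all cardinalities has a term with at least $w$ free variables*, however it was derived.

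Fix a block $\mathbf B$ with $w(\mathbf B)=w$ and a variable $V_0\in\mathbf B$. We will change the mechanism of $V_0$ in a way that changes $\gamma$ but that small calls rarely detect.

For the next two lemmas, also fix disjoint $\mathbf S,\mathbf R$ with $|\mathbf S|<w$. Say that $Z$ *links* two endogenous variables if it is hidden and belongs to both their families. Let $\mathbf K$ be the set of variables reached from $V_0$, within $\mathbf D$, through links outside $\mathbf X\cup\mathbf Y$. Exogenous variables are hidden, so $\mathbf K$ is a cluster containing $\mathbf B$.

**Lemma 3.** *At least one of the following holds.*

- **O1:** *$\mathrm{Fa}(\mathbf K)$ contains some $Z\in\mathbf R\setminus(\mathbf X\cup\mathbf Y)$.*
- **O2:** *$\mathrm{Fa}(\mathbf K)\cap\mathrm{Fa}(P)$ contains a hidden $Z\in\mathbf A\setminus\mathbf Y$, for some $P\in\mathbf A\cap\mathbf I$.*
- **O3:** *Some $\mathbf H\supsetneq\mathbf K$ is connected by links and has all its sinks in $\mathbf K\cup\mathbf R$.*

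*Proof of Lemma 3.* Suppose O1 and O2 fail. A variable in $\partial\mathbf K$ is not in $\mathbf R$, by the failure of O1. It is not hidden, by the failure of O2 and the definition of $\mathbf K$. So $\partial\mathbf K\subseteq\mathbf S$.

Starting from $\mathbf V$, repeat the following steps while either applies. Sum a sink outside $\mathbf K\cup\mathbf R$. If the current set is not connected by links, divide all c-components outside the connected part containing $\mathbf K$. If this stops before reaching $\mathbf K$, then O3 holds.

Otherwise we have a schedule for $\mathbf K$. Take $Z\in\mathrm{Pa}(\mathbf F)\setminus\mathbf F$. It is not hidden, as it would then be linked to its child and divided with it. If $Z\in\mathbf R$, it was not summed, so $Z\in\mathbf K$, and the failure of O1 gives $Z\in\mathbf Y$. Thus every open variable is in $\mathbf S$, contradicting $|\mathbf S|<w(\mathbf B)$. $\square$

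It is convenient to specify models by uniform exogenous variables and conditional distributions, or *kernels*, $\theta_V$. Appending independent noise to an exogenous parent turns a kernel into a mechanism. We likewise allow kernels $\pi_V$ in place of the functions $g_V$. Then $\gamma(\pi)$ is an average of values $\gamma(g)$, with weights that depend only on $\pi$.

Both $\gamma(\pi)$ and the answers to calls are linear in $\theta_{V_0}$. We evaluate them *at $\delta$* by substituting a function $\delta$ for $\theta_{V_0}$.

**Lemma 4.** *For each $N\ge2$ there are ranges of size $O(N)$, values $\mathbf x,\mathbf y$, positive kernels $\theta,\pi$, and functions $\delta_1,\dots,\delta_N$ of $\mathrm{Fa}(V_0)$, each summing to zero over $V_0$, such that:*

1. *for each $\mathbf r$, the table $\Pr(\mathbf S,\mathbf R=\mathbf r)$ is zero at $\delta_\nu$ for all but at most $n$ values of $\nu$;*
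2. *$\gamma(\pi)$ is nonzero at every $\delta_\nu$.*

*Proof of Lemma 4.* Choose one case of Lemma 3 that holds. In cases O1 and O2, put $\mathbf H=\mathbf K$.

**Values.** The value of each variable $V$, exogenous or not, consists of a *message* and several signs in $\{-1,+1\}$. A message is an *index* $\iota_V\in\{1,\dots,N\}$ together with a *mode* in $\{0,1\}$. The signs are a flag $t_V$, a relay $\rho_V$, a spare sign, and one sign reserved for each endogenous variable. In $\mathbf x$ and $\mathbf y$, all signs are $+1$ and all messages are $(1,0)$. We write kernels as densities relative to the uniform distribution, so sums become averages up to positive constants.

**Relays.** Each variable in $\mathbf A\setminus\mathbf Y$ picks a child in $\mathbf A$. For $V\in\mathbf A$ put
$$L_V=1+\tfrac12\,\rho_V\,t_V^{[\![V\in\mathbf K]\!]}\prod_{W\text{ picks }V}\rho_W,$$
and put $L_V=1$ otherwise. Let $L=\prod_VL_V$. These factors carry the flags of $\mathbf K$ to the target.

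**Tree.** Take a spanning tree of $\mathbf H$ formed by links and rooted at $V_0$. Choose it to contain a spanning tree of $\mathbf K$ whose links are outside $\mathbf X\cup\mathbf Y$.

For $W\ne V_0$, let $Z(W)$ be the link between $W$ and its predecessor in the tree. Let $\mu^W$ be the message of $Z(W)$, and let $s^W$ be the sign of $Z(W)$ reserved for $W$. We say that $W$ *receives* $\mu^W$. For the root, $s^{V_0}=1$ and $\mu^{V_0}$ is a parameter.

A variable *activates* its tree successors in $\mathbf K$. If it receives mode 1, it activates all its tree successors. Define the following function of $\mathrm{Fa}(W)$:
$$\varphi_W=s^W\beta_W\prod_{W'\text{ activated by }W}s^{W'}[\![\mu^{W'}=\mu^W]\!].$$
The factor $\beta_W$ is $t_W$, with these modifications.

- In O1, choose one $W\in\mathbf K$ with $Z\in\mathrm{Fa}(W)$. Multiply $\beta_W$ by the indicator that $\iota_Z$ equals the index received by $W$.
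- In O2, choose such a $W$ and multiply $\beta_W$ by the spare sign of $Z$.
- In O3, make three changes. If $W\notin\mathbf K$ is a sink of $\mathbf H$, replace $t_W$ by $1-N[\![\iota_W=\text{index received by }W]\!]$. Every other variable of $\mathbf H\setminus\mathbf K$ chooses a child in $\mathbf H$ as its *partner*, and in mode 1 we multiply $\beta_W$ by the flags of the variables whose partner is $W$. Finally, for $W\notin\mathbf K$, set $\beta_W=0$ when $W$ receives mode 0.

**Kernels.** With $\varepsilon=1/(2N)$, put $\theta_W=L_W(1+\varepsilon\varphi_W)$ for $W\in\mathbf H\setminus\{V_0\}$, and $\theta_W=L_W$ otherwise. Put $\pi_V=L_V$, except that in O2 the second term of $\pi_P$ is multiplied by the spare sign of $Z$. Let $\delta^{\nu,h}$ be $L_{V_0}\varphi_{V_0}$ with root message $(\nu,h)$.

These kernels are positive. They are normalized because averaging over $\rho_W$ turns $L_W$ into 1, and averaging over $t_W$ turns $\varphi_W$ into 0. For a sink outside $\mathbf K$, average over $\iota_W$ instead; this sink is in $\mathbf R$, so it is not a link and $\iota_W$ occurs nowhere else in $\varphi_W$. Likewise, $\delta^{\nu,h}$ sums to zero over $V_0$.

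Now expand the factors $1+\varepsilon\varphi_W$. Call $W$ *active* in a term if the term contains $\varphi_W$; the root is always active. The sign $s^W$ occurs only in $\varphi_W$ and in the factor of the predecessor of $W$. Hence:

> $(*)$ If $Z(W)$ is averaged, then in every surviving term $W$ is active exactly when its predecessor is active and activates it. In that event they receive the same message.

**First assertion.** In the call, all links are hidden. By $(*)$, the active set is $\mathbf K$ in mode 0 and $\mathbf H$ in mode 1.

In O1 and O2, take $\delta_\nu=\delta^{\nu,0}$. In O1 the surviving terms contain $[\![\iota_Z=\nu]\!]$, and $\mathbf r$ fixes $\iota_Z$. In O2 the spare sign occurs once and averages to zero.

In O3, average over the signs $s^W$ and the messages of the links. In mode 1, each flag that is passed to a partner occurs twice. The two modes therefore give
$$c_0\,L\prod_{W\in\mathbf K}t_W\qquad\text{and}\qquad c_1\,L\prod_{W\in\mathbf K}t_W\prod_{\substack{W\notin\mathbf K\\ W\text{ sink of }\mathbf H}}\big(1-N[\![\iota_W=\nu]\!]\big),$$
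with positive constants $c_0,c_1$. Take $\delta_\nu=\delta^{\nu,0}/c_0-\delta^{\nu,1}/c_1$. The two contributions cancel unless $\nu$ is an index appearing in $\mathbf r$.

**Second assertion.** Only the kernels $\theta_V$ for $V\in\mathbf D$ and $\pi_V$ for $V\in\mathbf A\cap\mathbf I$ occur in $\gamma(\pi)$. The variables $\mathbf X\cup\mathbf Y$ are fixed and all others are averaged.

No $W\notin\mathbf K$ is active in a surviving term. Otherwise, take such a $W$ closest to the root. It lies in $\mathbf D$ and receives mode 1, so $Z(W)\notin\mathbf X\cup\mathbf Y$. By $(*)$, its predecessor is active and hence in $\mathbf K$. This contradicts the definition of $\mathbf K$.

By $(*)$, all of $\mathbf K$ is active and receives the root message. In O3 with mode 1, some variable of $\mathbf K$ then activates an inactive $W\notin\mathbf K$. The term vanishes by $(*)$ if $Z(W)$ is averaged, and by the message test if $Z(W)$ is fixed at mode 0.

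In mode 0 we are left with a positive multiple of the average of $L\prod_{W\in\mathbf K}t_W$. In O2, this expression has $\pi_P$ in place of $L_P$ and is multiplied by the spare sign. Expanding it gives monomials in signs with positive coefficients, and each has average 0 or 1. The monomial that takes the second term of every factor has each sign squared, except for the relays of $\mathbf Y$, which equal 1. So the average is positive. $\square$

*Proof of Theorem 2.* Apply Lemma 4 to each of the at most $3^n$ pairs $(\mathbf S,\mathbf R)$ with $|\mathbf S|<w$. Give every variable one coordinate per pair and multiply the kernels across coordinates, obtaining a model $\mathcal M_0$ and kernels $\pi$. Obtain $\mathcal M_\nu$ by adding to $\theta_{V_0}$ a small positive multiple of the product of the functions $\delta_\nu$. The result is still a positive kernel.

The difference between $\mathcal M_\nu$ and $\mathcal M_0$, in a call or in $\gamma(\pi)$, is a product over coordinates. So $\gamma$ differs between the two models for every $\nu$. On the other hand, each call of dimension less than $w$ distinguishes them for at most $n$ values of $\nu$.

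Run an algorithm with $q$ calls on $\mathcal M_0$ and choose $\nu$ uniformly. With probability at least $1-qn/N$, it would receive the same answers on $\mathcal M_\nu$. To be correct with probability $2/3$ on both, it needs $q\ge N/(3n)$.

The ranges have size $O(N^{3^n})$. To reach exactly $d$ values, split one value not used in $\mathbf x$ or $\mathbf y$ into equally likely copies that all children treat alike. Taking $N$ as large as $d$ allows finishes the proof. $\square$

## 5 Computing the Width

In this section there is a single intervention, with $\mathbf I=\mathbf X=\{X\}$. Thus $\mathbf A=\mathbf D$ and $\gamma=\Pr(\mathbf y|\mathrm{do}(x))$.

### 5.1 Markovian Models

Here the blocks are single variables. Let $\mathcal N$ be the undirected graph on $\mathbf D\setminus\mathbf Y$ that joins two variables if both lie in $\mathrm{Fa}(W)$ for some $W\in\mathbf D$. For $V\in\mathbf D$, consider two kinds of paths.

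- A *front path* runs in $\mathcal N$ from $\mathrm{Fa}(V)$ to $\mathrm{Fa}(W)$, for some child $W\in\mathbf D$ of $X$.
- A *back path* runs in $\mathcal N$ from $\mathrm{Fa}(V)$, and then follows a directed path of $\mathcal G$ to $X$ whose inner vertices are outside $\mathbf D$. We do not count $X$ as one of its vertices.

The part in $\mathcal N$ may be a single vertex. Let $a(V)$ and $b(V)$ be the largest numbers of vertex-disjoint front paths and back paths, with $a(V)=\infty$ if $V$ is a child of $X$. By Menger's theorem, the finite values are sizes of minimum cuts.

**Theorem 3.** *In a Markovian model, every $V\in\mathbf D$ satisfies*
$$\min\{a(V),b(V)\}\le w(V)\le\min\{a(V)+1,\,b(V)\}.$$
*Moreover, $w$ can be computed exactly in polynomial time.*

So choosing, for each mechanism, the smaller of a front-door cut and a back-door cut is optimal to within one variable. That variable is $X$ itself, as in the sum over $x'$ in Example 1.

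*Proof.* Take a schedule for a cluster $\mathbf K\ni V$. Suppose a path in $\mathcal N$ starts in $\mathrm{Fa}(V)$ and avoids $\partial\mathbf K$. By induction along it, every $W\in\mathbf D$ whose family meets the path is in $\mathbf K$. In particular, the path lies in $\mathbf K\setminus\mathbf Y$.

*Schedules that divide $X$.* A back path avoiding $\partial\mathbf K$ has a directed part from $\mathbf K\setminus\mathbf Y$ to $X\in\mathbf F$. The vertex just before its first vertex in $\mathbf F$ is open. So the cost is at least $b(V)$.

Conversely, let $\mathbf S$ meet all back paths. Let $\mathbf K$ be the set reached from $V$, within $\mathbf D$, through shared family members outside $\mathbf S\cup\{X\}\cup\mathbf Y$. Let $\mathbf E$ consist of the variables outside $\mathbf D$ that are reached from $\mathbf K\setminus(\mathbf S\cup\mathbf Y)$ by directed paths with inner vertices outside $\mathbf D\cup\mathbf S$. Then $\partial\mathbf K\subseteq\mathbf S$ and $X\notin\mathbf E$, so $\mathbf E$ has no child in $\mathbf D$.

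Divide $\mathbf V\setminus(\mathbf K\cup\mathbf E)$ and then sum $\mathbf E$. Consider a variable in $\mathbf E\cup(\mathbf K\setminus\mathbf Y)$ with a divided child. If the child is in $\mathbf D$, the variable is in $\partial\mathbf K$. Otherwise it is in $\mathbf S$, by the definition of $\mathbf E$. Thus the least cost of a schedule that divides $X$ is exactly $b(V)$.

*Schedules that sum $X$.* By (3), $\mathbf K$ contains no child of $X$. So $\partial\mathbf K$ meets all front paths, and the cost is at least $a(V)$. The least cost of these schedules is the minimum of
$$|\partial\mathbf K|+|\mathrm{Pa}(\mathbf K')\setminus\mathbf K'|\quad\text{subject to}\quad V\in\mathbf K,\quad\mathbf K\cup\mathrm{Pa}(\mathbf K)\subseteq\mathbf K'\subseteq\mathbf D.\tag{4}$$
Indeed, given a schedule, take $\mathbf K'=\mathbf K\cup(\mathbf F\cap\mathbf D)$; the two sets counted in (4) are disjoint and open. Given a feasible pair, divide $\mathbf K'\setminus\mathbf K$ and sum the remaining variables outside $\mathbf K$; only those two sets are open.

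If $a(V)$ is finite, define $\mathbf K$ as above from a minimum set meeting all front paths, and take $\mathbf K'=\mathbf D$. This pair is feasible. Since $\mathrm{Pa}(\mathbf D)\setminus\mathbf D\subseteq\{X\}$, its cost is at most $a(V)+1$.

Finally, both terms of (4) are submodular: the first is a hypergraph cut, and the second is a coverage function minus $|\mathbf K'|$. The feasible pairs are specified by implications and are closed under union and intersection. A submodular function can be minimized over such a family in polynomial time (Grötschel et al., 1988). $\square$

### 5.2 Quasi-Markovian Models

Confounding constrains the order of the steps in a schedule, and this makes the optimization hard. A related hardness result for the design of experiments is due to Akbari et al. (2022).

**Theorem 4.** *Given a quasi-Markovian graph and an integer $k$, deciding whether $w\le k$ is NP-complete. This holds with one target and one unconfounded intervened variable.*

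*Proof.* Schedules are certificates. For hardness, take an undirected graph with $p$ vertices and independence number $\alpha$. We may assume all degrees are at least two, by adding two universal vertices.

Create an edge $X\to Y$. For each vertex $v$, create $B_v\to J_v\leftarrow B_v'$. For each ordered adjacent pair $(u,v)$, create $J_u\to E_{uv}\to X$. The c-components are $\{X\}$, the set of $Y$ and all $B_v,B_v'$, and the sets $\mathbf C_v=\{J_v\}\cup\{E_{uv}:u\text{ adjacent to }v\}$.

Here $\mathbf D=\{Y\}$. Every schedule divides $X$ and sums all $B_v,B_v'$. Call $u$ *cheap* if $J_u$ is summed and all $E_{uv}$ are divided; then $J_u$ is open. If $u$ is not cheap, at least two of $B_u$, $B_u'$, $J_u$ and the $E_{uv}$ are open:

- If $J_u$ is divided, then $B_u$ and $B_u'$ are open.
- Otherwise, some $E_{uv}$ is summed and hence open. For another neighbor $v'$, either $E_{uv'}$ or $J_u$ is open.

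Adjacent vertices $u,v$ cannot both be cheap. Otherwise $J_v$ must be summed before $E_{uv}$ is divided, and hence before $J_u$ is summed; by symmetry the reverse order is also forced. So $w\ge2p-\alpha$.

Conversely, take a maximum independent set. Divide $X$ and the $\mathbf C_v$ for $v$ outside the set. Then sum the remaining $J_u$, divide the rest of each $\mathbf C_u$, and sum all $B_v,B_v'$. The cost is $2p-\alpha$. $\square$

### 5.3 Counting Single Probability Values

An algorithm might read only a few entries of a large table. In Markovian models, this cannot reduce the exponent by much more than half.

**Theorem 5.** *Fix a Markovian graph and let $k=\max_{V\in\mathbf D}\min\{a(V),b(V)\}$. With $d$ values per variable, the number of calls of dimension zero needed to compute $\Pr(\mathbf y|\mathrm{do}(x))$ is $O(d^{k+1})$ and $\Omega(d^{k/2})$. It is $\Theta(d^w)$ if $w=w(V)$ for some child $V\in\mathbf D$ of $X$.*

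*Proof.* The upper bounds follow from Theorems 1 and 3. For the lower bound we may assume $k\ge1$. Take $V_0$ attaining $k$, and suppose first that it is not a child of $X$. Choose $k$ disjoint front paths and $k$ disjoint back paths. We use the construction of Lemma 4 with one coordinate per path. In that coordinate only the vertices of the path carry messages, and the path has its own index $\nu$.

Let $Z_1,\dots,Z_m$ be the part of a path in $\mathcal N$. After shortening it if necessary, there are distinct $W_0=V_0,W_1,\dots,W_{m-1}$ in $\mathbf D$ with $Z_1\in\mathrm{Fa}(W_0)$ and $Z_i,Z_{i+1}\in\mathrm{Fa}(W_i)$ for $1\le i<m$. The tree starts as this chain, with $Z(W_i)=Z_i$ and $\beta_{W_i}=t_{W_i}$. Let $\mathbf K$ be the set of the $W_i$.

*Front paths.* Append to the chain, and to $\mathbf K$, a child $W_m$ of $X$ with $Z_m\in\mathrm{Fa}(W_m)$; again by shortening, it is new. Put $Z(W_m)=Z_m$ and $\beta_{W_m}=t_{W_m}[\![X=x]\!]$, where the test reads all coordinates of $X$. Take $\delta_\nu=\delta^{\nu,0}$.

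*Back paths.* Let the directed part be $Z_m\to E_1\to\dots\to E_\ell=X$. Append the $E_h$ to the chain, with $Z(E_1)=Z_m$ and $Z(E_{h+1})=E_h$. Modes now range over $0,\dots,\ell$, and $E_h$ is activated in modes at least $h$.

Multiply $\beta_{W_{m-1}}$ by the indicator that $Z_m$ carries the message received by $W_{m-1}$. In modes above $h$, put $\beta_{E_h}=1$. In the other modes, put $\beta_{E_h}=1-N[\![\iota_{E_h}=\text{index received by }E_h]\!]$ for $h<\ell$, and $\beta_X=t_X$. The kernels remain normalized, since in modes above $h$ the factor $\varphi_{E_h}$ contains a sign of $E_h$. With $M=N(\ell+1)$, take
$$\delta_\nu=\frac{\delta^{\nu,0}}{c_0}-\sum_{h=1}^{\ell}\frac{\delta^{\nu,h}}{c_h},\qquad c_0=\frac{\varepsilon^{m-1}}{M^m},\qquad c_h=\Big(\frac{\varepsilon}{M}\Big)^{m+h-1}\quad(h\ge1).$$

In the causal effect, all positive modes vanish by $(*)$, since $E_1\notin\mathbf D$. Mode 0 contributes positively as before. So adding a small multiple of the product of the $\delta_\nu$ to $\theta_{V_0}$ changes the effect.

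Say that an event $\mathbf R=\mathbf r$ *hits* a path if it fixes some vertex of the path at that path's index $\nu$. Split the event by the value of $X$, so that the change in each part is a product over coordinates. Consider a path that is not hit. If some $Z_i$ is in $\mathbf R$, then by $(*)$ the first such vertex fails its message test, and the coordinate contributes zero. Suppose all $Z_i$ are hidden.

- For a front path with $X\neq x$, the variable $W_m$ is active and $\beta_{W_m}=0$.
- For a back path with $X=x$, let $E_h$ be the first fixed variable on the directed part. Modes above $h$ fail the message test at $E_h$. A mode $h'$ with $0<h'<h$ averages to zero over $\iota_{E_{h'}}$. Modes 0 and $h$ give $c_0$ and $c_h$ times the same expression, namely the average of $L\prod_{W\in\mathbf K}t_W\prod_{j>h}\theta_{E_j}$. They cancel.

Thus an event changes probability only if it hits all front paths or all back paths. For independent uniform indices, this has probability at most $2(n/N)^k$. The argument for Theorem 2 now forces $\Omega(N^k)$ calls. Each variable lies on at most two paths, so it has $O(N^2)$ values, and the bound $\Omega(d^{k/2})$ follows.

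For any child $V_0\in\mathbf D$ of $X$, use only its $b(V_0)=w(V_0)$ back paths and multiply the perturbation by $[\![X=x]\!]$. Variables then have $O(N)$ values, which gives $\Omega(d^{b(V_0)})$. This covers the remaining case and the last assertion. $\square$

## 6 Conclusion

Table width is exactly the dimension needed to express an identifiable effect, or the objective function of a quasi-Markovian bounding program, through observed probabilities. It can stay constant while treewidth and all adjustment sets grow without bound.

Our lower bounds concern exact computation with categorical variables. The width measures what must be read from the input; it does not measure the cost of combining the tables, nor the statistical cost of holding variables at fixed values.

Two questions remain. Theorem 5 leaves a gap of about a factor of two in the exponent. Also, for a non-identifiable query we have characterized the objective function but not its optimal value, which depends on the constraints as well.
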